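# A Short Proof of Coverage for Conformal Instance Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction sets for instance segmentation offer several candidate masks, one of which should overlap the true mask well. The algorithm of Lu, Kluger, Bates, and Wang (2026) uses a single sample both to select the candidates and to calibrate an overlap threshold. Their proof of asymptotic coverage first shows that the selection stabilizes and then applies an exchangeability argument. We give a proof that needs neither step. The algorithm sees an example only through a list of binary masks, and there are finitely many such lists. The law of large numbers therefore controls all possible coverage events at once, including the one the algorithm chooses. This proves the full theorem under weaker assumptions. It also applies to greedy selection, and shows that coverage conditional on the calibration data reaches the nominal level with probability tending to one.

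## 1 INTRODUCTION

An instance segmentation model maps an image and a query pixel to a binary mask of the object at that pixel. When the image is ambiguous, a single mask may be unreliable. Lu et al. (2026) therefore return a set of masks. They choose model parameters by solving a set cover problem on calibration data, discard near-duplicate predictions, and compute an Intersection-over-Union (IoU) threshold from the same data. Their main result, Theorem 2.1, says that some retained mask reaches this threshold on a new example with asymptotic probability at least $1-\alpha$.

The difficulty is the reuse of data. Once the parameters depend on the calibration sample, the calibration and test scores need not be exchangeable. The original proof identifies a deterministic limit of the selected cover, so that exchangeability holds in the limit. This requires an exactly minimal cover, a fixed order for breaking ties between covers, and a strict inequality for the limiting cover.

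We avoid analyzing the selection. Call the true mask of an example, together with all of its predicted masks, the *record* of that example. Records range over a finite set. For large samples, with high probability, every set of records that contains a $1-\alpha$ fraction of the sample has probability at least $1-\alpha$. The records covered by the algorithm form such a set, by the definition of a quantile.

Our main contribution is the resulting proof. Specifically, (1) its only limit theorem is the weak law of large numbers for indicator variables; (2) it removes all three requirements on the cover, and so includes the greedy cover that Lu et al. use when exact search is too costly; and (3) it gives a guarantee conditional on the calibration data with no further work.

### 1.1 Related Work

**Conformal instance segmentation.** The only earlier proof of this theorem that we know is in Appendix C of Lu et al. (2026). Their Lemma C.1 applies the law of large numbers to each subset of the parameter grid, which gives coverage before duplicate removal (their Proposition C.1). For the main theorem, they go on to prove convergence of the cover, substitute its limit into the scores, and invoke a quantile inequality for exchangeable variables. Our lemma uses the same reasoning as their Lemma C.1. Applying it to sets of records, in place of sets of parameters, makes the later steps unnecessary.

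**Conformal prediction after model selection.** Yang and Kuchibhotla (2021, Theorem 1) bound the coverage lost by choosing among $K$ scores on the calibration data. Their bound has order $\sqrt{\log(2K)/n}$ and rests on the Dvoretzky–Kiefer–Wolfowitz inequality. For one fixed score, Vovk (2012, Proposition 2a) controls conditional coverage by comparing an order statistic with a population quantile. Either argument can be adapted to the present problem by a union bound over covers and a check that the algorithm returns an output. We carry out the second adaptation in Appendix C. Our main proof needs no empirical process inequality, population quantile, or slack in the coverage level. Liang, Zhu, and Barber (2024) obtain finite sample validity after selection by changing the algorithm, whereas we leave it unchanged.

**Uniform convergence over finite classes.** A union bound over a finite class is a standard tool in learning theory (Blumer et al., 1987). Our lemma is an instance of the principle that empirical feasibility eventually implies true feasibility, studied for chance-constrained optimization by Luedtke and Ahmed (2008). Sample quantiles of discrete distributions are also known to behave differently from those of continuous ones (Frydman and Simon, 2007). We claim no novelty for the lemma. What we add is the observation that, applied to records, it proves the whole theorem.

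## 2 METHOD

### 2.1 Setting

We work in the setting of Lu et al. (2026):

- An input $X$ is a $W\times H$ image with a query pixel. Its label $Y$ lies in the set of masks $\mathcal Y=\{0,1\}^{W\times H}$.
- A fixed model $f$ and fixed parameter values $t_1,\dots,t_k$ give predictions $f(X,t_j)\in\mathcal Y$ for $j\in[k]=\{1,\dots,k\}$.
- Masks are compared by $\mathrm{IoU}(y,\hat y)=|y\cap\hat y|/|y\cup\hat y|$.
- The user fixes an error rate $\alpha$, a target IoU $\tau$, and a duplicate threshold $\eta$, all in $(0,1)$.

All maps are assumed measurable. We set $0/0=0$ and $\max\emptyset=0$. A run that returns an error counts as a failure to cover.

**Assumption 1.** The calibration examples $(X_1,Y_1),\dots,(X_n,Y_n)$ and the test example $(X^{\rm test},Y^{\rm test})$ are independent copies of $(X,Y)$, whose distribution does not depend on $n$.

### 2.2 Prediction Sets by Set Cover and Duplicate Removal

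We recall the two algorithms of Lu et al. Call $J\subseteq[k]$ a *cover* if at least $(1-\alpha)n$ calibration examples satisfy $\max_{j\in J}\mathrm{IoU}(Y_i,f(X_i,t_j))>\tau$.

**Algorithm 1 (set cover).**

1. If no cover exists, return an error. Otherwise, let $J_n$ be a cover of minimum size.
2. Return $J_n$ and the masks $C^{(n)}_{\alpha,\tau}(x)=(f(x,t_j))_{j\in J_n}$ at $x=X^{\rm test}$.

The procedure $\mathrm{Unique}(C,\eta)$ searches the subcollections of $C$ in order of increasing size. It returns the first one for which every omitted mask has IoU greater than $\eta$ with some retained mask.

**Algorithm 2 (duplicate removal and recalibration).**

1. Run Algorithm 1 and define $C^{(n)}_{\alpha,\tau,\eta}(x)=\mathrm{Unique}\big(C^{(n)}_{\alpha,\tau}(x),\eta\big)$.
2. For $i\le n$, compute $s_i=\max\{\mathrm{IoU}(Y_i,\hat y):\hat y\in C^{(n)}_{\alpha,\tau,\eta}(X_i)\}$.
3. Let $\tilde\theta^{(n)}$ be the empirical $\alpha$-quantile of the $s_i$, that is, the $\lceil\alpha n\rceil$-th smallest.
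4. Return $C^{(n)}_{\alpha,\tau,\eta}(X^{\rm test})$ and $\tilde\theta^{(n)}$.

### 2.3 Conformal Guarantee

We use two further assumptions, stated formally in Appendix A.1. Assumption A.1 says that the full parameter grid achieves IoU above $\tau$ with probability greater than $1-\alpha$. Assumption A.2 says that $\mathrm{Unique}$ is deterministic. Both follow from the hypotheses of Lu et al., so the next result contains their Theorem 2.1. It is proved in Appendix A.3.

**Theorem 2.1.** *Under Assumptions 1, A.1, and A.2, the output of Algorithm 2 satisfies*

$$
\liminf_{n\to\infty}\ \mathbb P\Big(\max_{\hat y\in C^{(n)}_{\alpha,\tau,\eta}(X^{\rm test})}\mathrm{IoU}(Y^{\rm test},\hat y)\ge\tilde\theta^{(n)}\Big)\ \ge\ 1-\alpha. \tag{1}
$$

*Moreover, if $c_n$ is the conditional probability of this event given the calibration data, then*

$$
\lim_{n\to\infty}\mathbb P(c_n\ge 1-\alpha)=1. \tag{2}
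$$

*Both statements remain true if $J_n$ is any cover chosen from the calibration data, whether or not it has minimum size.*

**Further guarantees.** The same argument shows that Algorithm 1 is valid, allows $\tau$ and $\eta$ to depend on the calibration data, and bounds any shortfall in coverage by an exponentially small term. For $\alpha<1/2$, Assumption A.1 is also necessary for (1). These facts are proved in Appendix B.

## 3 DISCUSSION

The coverage theorem depends on three properties of the algorithm: it returns an output with probability tending to one, its success on an example is determined by that example's record, and it succeeds on a $1-\alpha$ fraction of the calibration sample. Optimality of the combinatorial searches plays no role. Exact set cover and exact duplicate removal can therefore be replaced by greedy procedures without losing validity.

Two limitations remain. First, the number of possible records is enormous, so our argument gives no useful bound at practical sample sizes. For that purpose, the bounds of Yang and Kuchibhotla or the sample-splitting algorithm of Lu et al. are more suitable. Second, our main proof uses the finiteness of $\mathcal Y$. This is part of the setting of the original theorem, but it would fail for real-valued masks. Appendix C recovers (1), though not (2), in that wider setting.

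# Supplementary Material

## A Proof of Validity

### A.1 Additional Assumptions

For $J\subseteq[k]$, write

$$
\mu_\tau(J)=\mathbb P\Big(\max_{j\in J}\mathrm{IoU}\big(Y,f(X,t_j)\big)>\tau\Big).
$$

**Assumption A.1.** $\mu_\tau([k])>1-\alpha$.

**Assumption A.2.** $\mathrm{Unique}(C,\eta)$ is a deterministic function of the indexed list of masks $C$ and of $\eta$.

Besides Assumption 1, the theorem of Lu et al. has two hypotheses. The first is that the searches in both algorithms visit sets of equal size in a fixed order, which implies Assumption A.2. The second is that some $J$ has $\mu_\tau(J)\ge1-\alpha$, and that the first such set of minimum size, $J^*$, has $\mu_\tau(J^*)>1-\alpha$. This implies Assumption A.1, because $\mu_\tau([k])\ge\mu_\tau(J^*)$.

### A.2 A Lemma on Records

The *record* of $(X,Y)$ is

$$
R=\big(Y,f(X,t_1),\dots,f(X,t_k)\big),
$$

an element of the finite set $\mathcal R=\mathcal Y^{k+1}$. Let $R_1,\dots,R_n$ and $R^{\rm test}$ be the calibration and test records. For $A\subseteq\mathcal R$, put

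$$
P(A)=\mathbb P(R\in A),\qquad P_n(A)=\frac1n\,\#\{i\le n:R_i\in A\}.
$$

**Lemma A.1.** *Let $E_n$ be the event that, for every $A\subseteq\mathcal R$,*

*(i) $P(A)>1-\alpha$ implies $P_n(A)\ge1-\alpha$, and*

*(ii) $P_n(A)\ge1-\alpha$ implies $P(A)\ge1-\alpha$.*

*Under Assumption 1, $\mathbb P(E_n)\to1$.*

*Proof.* Fix $A$. If $P(A)=1-\alpha$, neither implication can fail. Otherwise, a failure requires

$$
|P_n(A)-P(A)|\ \ge\ |P(A)-(1-\alpha)|\ >\ 0,
$$

and the probability of this tends to zero by the weak law of large numbers. Take a union bound over the finitely many sets $A$. ∎

### A.3 Proof of Theorem 2.1

*Proof.* Fix a calibration sample for which $E_n$ holds, and write elements of $\mathcal R$ as $r=(y,m_1,\dots,m_k)$.

By Assumption A.1, the set $F=\{r:\max_{j\in[k]}\mathrm{IoU}(y,m_j)>\tau\}$ has $P(F)>1-\alpha$. By (i), $P_n(F)\ge1-\alpha$, which says that $[k]$ is a cover. So the algorithm returns some $J_n$ and $\tilde\theta^{(n)}$. By Assumption A.2, an example is covered exactly when its record lies in

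$$
A_n=\Big\{r\in\mathcal R:\ \max_{\hat y\in\mathrm{Unique}((m_j)_{j\in J_n},\,\eta)}\mathrm{IoU}(y,\hat y)\ge\tilde\theta^{(n)}\Big\}.
$$

In particular, $R_i\in A_n$ if and only if $s_i\ge\tilde\theta^{(n)}$. At most $\lceil\alpha n\rceil-1<\alpha n$ scores lie strictly below $\tilde\theta^{(n)}$, so $P_n(A_n)\ge1-\alpha$. Since (ii) holds for every subset of $\mathcal R$, it gives $P(A_n)\ge1-\alpha$. The test record is independent of the calibration sample, so $c_n=P(A_n)$.

Thus $c_n\ge1-\alpha$ on $E_n$, and Lemma A.1 gives (2). The probability in (1) equals

$$
\mathbb E[c_n]\ \ge\ (1-\alpha)\,\mathbb P(E_n)\ \longrightarrow\ 1-\alpha.
$$

We never used the minimality of $J_n$. ∎

## B Further consequences of the proof

Appendices B and C are not needed for Theorem 2.1. We keep its assumptions unless stated otherwise.

**Validity of Algorithm 1.** Replace $A_n$ by $\{r:\max_{j\in J_n}\mathrm{IoU}(y,m_j)>\tau\}$. Then $P_n(A_n)\ge1-\alpha$ because $J_n$ is a cover, and the rest of the proof is unchanged. Hence the probability that $C^{(n)}_{\alpha,\tau}(X^{\rm test})$ contains a mask with IoU above $\tau$ has limit inferior at least $1-\alpha$. This recovers Proposition C.1 of Lu et al.

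**Choosing $\tau$ and $\eta$ from the data.** The event $E_n$ involves neither $\tau$ nor $\eta$, and Assumption A.1 was used only to exclude an error. Suppose $\alpha$ is fixed and $\tau,\eta$ are chosen after inspecting the calibration sample. On $E_n$, every run that returns an output still has $c_n\ge1-\alpha$. So (1) and (2) hold whenever the probability of an error tends to zero.

**Rate of convergence.** Let $\gamma>0$ be the smallest nonzero value of $|P(A)-(1-\alpha)|$ over $A\subseteq\mathcal R$. For each fixed $A$, the inequality of Hoeffding (1963) gives $\mathbb P(|P_n(A)-P(A)|\ge\gamma)\le2e^{-2n\gamma^2}$. Using this in the proof of Lemma A.1 yields

$$
\mathbb P(c_n<1-\alpha)\ \le\ \mathbb P(E_n^c)\ \le\ 2^{|\mathcal R|+1}e^{-2n\gamma^2}.
$$

The same quantity bounds $1-\alpha-\mathbb E[c_n]$ from above. The rate depends on the distribution through $\gamma$.

**Necessity of feasibility.** The algorithm returns an output if and only if $P_n(F)\ge1-\alpha$, and $nP_n(F)$ is binomial with success probability $\mu_\tau([k])$. If $\mu_\tau([k])<1-\alpha$, the probability of an output tends to $0$. If $\mu_\tau([k])=1-\alpha$, it tends to $1/2$ by the central limit theorem. Since errors count as failures, (1) cannot hold for $\alpha<1/2$ without Assumption A.1.

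## C Extension to infinite mask spaces

The following argument combines the population quantile comparison of Vovk (2012, proof of Proposition 2a) with a union bound over covers.

**Proposition C.1.** *Let $\mathcal Y$ be any measurable space, and replace IoU by any measurable function $\mathcal Y^2\to[0,1]$. Under Assumptions 1, A.1, and A.2, inequality (1) holds for any rule that chooses a cover from the calibration data.*

*Proof.* Fix $\beta\in(\alpha,1)$. For $J\subseteq[k]$, let $M_J$ be the largest value of $\mathrm{IoU}(Y,\hat y)$ over $\hat y\in\mathrm{Unique}((f(X,t_j))_{j\in J},\eta)$. Put $q_J=\inf\{q:\mathbb P(M_J\le q)\ge\beta\}$, so that

$$
\mathbb P(M_J<q_J)\ \le\ \beta\ \le\ \mathbb P(M_J\le q_J).
$$

Apply the weak law to the event defining $\mu_\tau([k])$ and to the $2^k$ events $\{M_J\le q_J\}$. With probability tending to one, $[k]$ is a cover and, for every $J$, at least $\lceil\alpha n\rceil$ calibration examples have $M_J\le q_J$. For such a sample, the algorithm returns some $J$ with $\tilde\theta^{(n)}\le q_J$. Independence of the test example then gives $c_n\ge\mathbb P(M_J\ge q_J)\ge1-\beta$. Hence $\liminf_n\mathbb E[c_n]\ge1-\beta$, and letting $\beta$ decrease to $\alpha$ proves (1). ∎
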